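# A SHORT PROOF OF THE EQUIVALENCE THEOREM FOR SPLINE DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of Krzykowski's theorem on spline density estimators of order $r\ge 2$. Convergence of the $L_1$-error to zero in probability for one density, its exponential convergence for all densities, and the window conditions $h_n\to0$, $nh_n\to\infty$ are equivalent. The proof consists of three finite-sample inequalities. For $r=1$ one density does not suffice, but the remaining equivalences hold.

**1. Introduction.** Fix an integer $r\ge1$. Let $N$ be the B-spline of order $r$ with knots $0,\dots,r$, that is, the $r$-fold convolution of the indicator of $[0,1)$. We need only the following properties, which are immediate by induction on $r$:

$$N\ge 0,\qquad N>0\text{ on }(0,r),\qquad N=0\text{ off }[0,r],\qquad \int N=1,\qquad \sum_{s\in\mathbf Z}N(x-s)=1. \tag{1.1}$$

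Put $\theta=0$ for even $r$ and $\theta=\frac12$ for odd $r$. For a window $h>0$ write $N_s(x)=N(x/h-\theta-s)$, $s\in\mathbf Z$. The kernel of Ciesielski [1] is

$$Q_h(x,y)=h^{-1}\sum_s N_s(x)N_s(y).$$

By (1.1),

$$0\le Q_h\le 1/h,\qquad Q_h(x,y)=0\ \text{ for } |x-y|>rh,\qquad \int Q_h(x,y)\,dy=1. \tag{1.2}$$

Let $X_1,X_2,\dots$ be independent random variables with common law $\mu$ and density $f$. The *spline density estimator* is

$$f_{n,h}(x)=n^{-1}\sum_{j=1}^n Q_h(x,X_j)=h^{-1}\sum_s a_sN_s(x),\qquad\text{where } a_s=n^{-1}\sum_{j=1}^nN_s(X_j). \tag{1.3}$$

Since $f_{n,h}$ and $f$ are both densities, the $L_1$-error satisfies Scheffé's identity

$$J_{n,h}:=\int|f_{n,h}-f|=2\int(f-f_{n,h})_+\le2. \tag{1.4}$$

Krzykowski [7] determined the window sequences for which this error tends to zero. The model for his result is the theorem of Devroye [3] on kernel estimators.

**2. The Theorem.** Given a sequence of positive numbers $h_n$, put $J_n=J_{n,h_n}$. We say that $J_n\to0$ *exponentially* if for every $\varepsilon>0$ there is a $b>0$ such that $\Pr\{J_n>\varepsilon\}\le e^{-bn}$ for all large $n$.

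**Theorem A.** *For $r\ge2$ the following conditions are equivalent:*

(i) *$h_n\to0$ and $nh_n\to\infty$;*

(ii) *$J_n\to0$ in probability for at least one density $f$;*

(iii) *$J_n\to0$ in probability for every density $f$;*

(iv) *$J_n\to0$ almost surely for every density $f$;*

(v) *$J_n\to0$ exponentially for every density $f$.*

*For $r=1$, conditions* (i), (iii), (iv), (v) *are equivalent, and* (ii) *does not imply them.*

In [7] the restriction $r\ge2$ appears in Lemma 3 but not in the statement of the theorem. The last assertion above shows that it is necessary.

The proof of (i) ⇒ (v) in [7] approximates $N$ by step functions, and then uses a deviation bound for families of intervals and an approximation theorem from [2]. A later technique, due to Devroye [5] for kernel estimators, reduces (v) to $EJ_n\to0$ by McDiarmid's inequality [8]. It still requires an estimate of $EJ_n$, and it does not address the converse.

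The converse (ii) ⇒ (i) is where the main saving is made. To obtain $h_n\to0$, the proof in [7] first shows, by spline stability and Fourier series, that $Q_h$ fixes no density. It then treats finite and infinite limit points of $h_n$ separately. Here one test function replaces all these steps (Lemma 2). To obtain $nh_n\to\infty$, it uses pointwise limits, Lebesgue's differentiation theorem and Fatou's lemma. Here one application of Jensen's inequality replaces them (Lemma 3).

Several ingredients are borrowed. The union bound over subsets in Lemma 1 is classical and occurs in [7, Lemma 1]; we apply it directly to the coefficients $a_s$, together with a weak form of Hoeffding's bound [6], proved below. In Lemma 2 the multiplier $G$ is that of [7, Lemma 3], and the test function is the real part of an exponential spline of Schoenberg [9]. Its use parallels the characteristic function bounds for kernel estimators (cf. [4]). The idea of considering intervals free of observations, used in Lemma 3, comes from [3] and [7]. No result of these papers is assumed.

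For $R>0$ put $L=R/h+r+1$. Since $N$ vanishes off $[0,r]$,

$$|x|\le R\ \text{ and }\ N_s(x)\ne0\quad\text{imply}\quad |s|\le L. \tag{2.1}$$

Let $\omega(\delta)=\sup_{|u|\le\delta}\|f(\cdot+u)-f\|_1$. By continuity of translation in $L_1$, $\omega(\delta)\to0$ as $\delta\to0$.

**Lemma 1.** *For $r\ge1$ and all $R,\varepsilon>0$,*

$$\Pr\bigl\{\tfrac12J_{n,h}>\mu\{|x|>R\}+2r\,\omega(rh)+\varepsilon\bigr\}\le2^{2L+1}e^{-n\varepsilon^2/2}.$$

*Proof.* Put $p_s=Ea_s$ and $\bar f=h^{-1}\sum_sp_sN_s=\int Q_h(\cdot,y)f(y)\,dy$. By (1.2),

$$\|f-\bar f\|_1\le h^{-1}\int_{-rh}^{rh}\|f(\cdot+u)-f\|_1\,du\le2r\,\omega(rh).$$

Off $[-R,R]$ we have $(f-f_{n,h})_+\le f$. On $[-R,R]$, by (2.1),

$$(f-f_{n,h})_+\le|f-\bar f|+h^{-1}\sum_{|s|\le L}(p_s-a_s)_+N_s .$$

Integrating and using (1.4), we get

$$\tfrac12J_{n,h}\le\mu\{|x|>R\}+2r\,\omega(rh)+\max_A\sum_{s\in A}(p_s-a_s),$$

where $A$ runs over the at most $2^{2L+1}$ subsets of $\{s\in\mathbf Z:|s|\le L\}$.

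For fixed $A$, the sum $\sum_{s\in A}a_s$ is the average of the i.i.d. variables $\xi_j=\sum_{s\in A}N_s(X_j)\in[0,1]$, whose mean is $p=\sum_{s\in A}p_s$. Since $Ee^{-\varepsilon\xi_1}\le1-\varepsilon p+\varepsilon^2/2\le e^{-\varepsilon p+\varepsilon^2/2}$, Markov's inequality gives

$$\Pr\Bigl\{\sum_{s\in A}(p_s-a_s)>\varepsilon\Bigr\}\le e^{n\varepsilon(p-\varepsilon)}\bigl(Ee^{-\varepsilon\xi_1}\bigr)^n\le e^{-n\varepsilon^2/2}.$$

Summing over $A$ proves the lemma. ∎

The next two lemmas bound the mean error from below. They involve the numbers $g_k=\int N(x)N(x-k)\,dx$, $k\in\mathbf Z$, and the mass of $\min(f,1)$, respectively. By (1.1) we have $g_k=g_{-k}\ge0$ and $\sum_kg_k=1$, and $g_1>0$ when $r\ge2$.

**Lemma 2.** *If $r\ge2$ and $\mu[-R,R]\ge5/6$, then*

$$EJ_{n,h}\ge\frac{g_1}{6\,(R/h+r+1)^2}.$$

*Proof.* Put $t=1/L\le1$ and

$$\psi=\sum_s\cos(st)\,N_s,\qquad G=\sum_kg_k\cos(kt).$$

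Then $|\psi|\le1$ everywhere, and $\psi\ge\cos1>\frac12$ on $[-R,R]$ by (2.1). Hence $\int\psi f\ge\frac12\cdot\frac56-\frac16=\frac14$. Also $1-G\ge2g_1(1-\cos t)\ge\frac23g_1t^2$.

The symmetry of $(g_k)$ gives

$$h^{-1}\int\psi N_s=\sum_kg_k\cos\bigl((s+k)t\bigr)=G\cos(st),$$

so by (1.3) we have $\int\psi f_{n,h}=G\,n^{-1}\sum_j\psi(X_j)$. Therefore

$$EJ_{n,h}\ge E\int\psi\,(f-f_{n,h})=(1-G)\int\psi f\ge g_1t^2/6.\qquad ∎$$

**Lemma 3.** *Let $r\ge1$ and $m=\int\min(f,1)>0$. Then*

$$EJ_{n,h}\ge2m\,(1-2rh/m)_+^n.$$

*Proof.* Put $w=\min(f,1)$ and $q(x)=\mu[x-rh,x+rh]$. By Fubini's theorem, $\int wq\le\int q=2rh$. With probability $(1-q(x))^n$ no observation lies in $[x-rh,x+rh]$, and then $f_{n,h}(x)=0$ by (1.2). Thus (1.4) and Jensen's inequality for the density $w/m$ give

$$\tfrac12EJ_{n,h}\ge\int w\,(1-q)^n\ge m\Bigl(1-m^{-1}\int wq\Bigr)^n\ge m\,(1-2rh/m)_+^n.\qquad ∎$$

**3. Proof of Theorem A.** For every $r\ge1$, the Borel–Cantelli lemma gives (v) ⇒ (iv), and (iv) ⇒ (iii) ⇒ (ii) is obvious.

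(i) ⇒ (v), *for $r\ge1$.* Given $f$ and $\varepsilon>0$, choose $R$ with $\mu\{|x|>R\}\le\varepsilon$. By (i), $\omega(rh_n)\to0$ and $L=R/h_n+r+1=o(n)$. Lemma 1 then yields $\Pr\{J_n>6\varepsilon\}\le e^{-n\varepsilon^2/4}$ for all large $n$.

(ii) ⇒ (i), *for $r\ge2$.* Take $f$ as in (ii). Since $J_n\le2$, we have $EJ_n\to0$. Lemma 2, with a fixed $R$, forces $R/h_n\to\infty$, that is, $h_n\to0$. If $nh_n\le K$ for infinitely many $n$, then Lemma 3 gives $\limsup EJ_n\ge2m\,e^{-2rK/m}>0$, which is impossible. Hence $nh_n\to\infty$.

*The case $r=1$.* Now $f_{n,h}$ is a histogram, and $[-h/2,h/2)$ is one of its cells. Assume (iii). Lemma 3 gives $nh_n\to\infty$ as before. For $f$ uniform on $[0,1]$,

$$EJ_{n,h}\ge E\int_{-h/2}^0f_{n,h}=\tfrac12\min(h/2,1),$$

so $h_n\to0$, and (i) holds. On the other hand, if $h_n=1$ for all $n$ and $f$ is uniform on $[-\frac12,\frac12)$, then $J_n=0$ almost surely. Thus (ii) holds while (i) fails. ∎
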